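# Inference for high-dimensional linear expectile regression: the critical sparsity is $n^{3/8}$ under a marginal density bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many nonzero coefficients root-$n$ inference can tolerate in linear expectile regression at a fixed level $\tau\ne1/2$. We assume $p\ge n$, bounded and well-conditioned covariates, conditionally sub-Gaussian errors, and boundedly many nonzero entries in each row of the inverse Hessian. As in Li, Li, Zhang and Zhao (2024), only the marginal density of the error is bounded. For sparsity $s$ with $s^2\ln p\,(\ln n)^3\le n$, the minimax rate for one coefficient is $n^{-1/2}+(s/n)^{4/5}$, up to powers of $\ln p$. The critical sparsity is therefore $n^{3/8}$, polynomially below the $n^{1/2}$ familiar from least squares. The lower bound holds even when the law of the covariates and the Hessian are known. The upper bound is attained in polynomial time. We also show that the Wald test of Li et al., with their theoretical tuning, can reject a true null with probability tending to one when $s^2\ln p\gg\sqrt n$.

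## 1. Introduction

Expectile regression (Newey and Powell, 1987) describes how covariates affect different parts of a conditional distribution, and is mainly of interest for heteroscedastic data. Its penalized versions are well understood as estimators; see Gu and Zou (2016) and Man et al. (2022). Tests and confidence intervals require a further bias correction.

For least squares, this correction is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). It gives root-$n$ inference when $s\ln p=o(\sqrt n)$. Cai and Guo (2017) show that this order is necessary when the design covariance is unknown, and Xie and Huang (2026) treat general linear functionals. For Gaussian designs with known covariance, Javanmard and Montanari (2018) allow almost linear sparsity.

Li et al. (2024) bring the correction to expectile regression, and Cao and Wang (2026) extend it to streaming data. The assumptions of Li et al. bound the covariates entry by entry, and bound the error density only marginally. Even in the most favourable case, their proof requires $s^2\ln p=o(\sqrt n)$, so that $s$ is below $n^{1/4}$. One might expect a sharper analysis to recover $n^{1/2}$. We know of no published lower bound that addresses this question.

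We show that the answer lies strictly between the two. Under Assumptions 1 and 2 below, and for fixed $\tau\ne1/2$, our contributions are as follows.

First, no estimator of a single coefficient has uniform error of smaller order than $n^{-1/2}+(s/n)^{4/5}/(\ln n)^2$. Root-$n$ inference is thus impossible when $s\gg n^{3/8}(\ln n)^{5/2}$. This holds for a known $\pm1$ design whose Hessian is a known multiple of the identity.

Second, we construct a polynomial-time estimator with error $O_p\{n^{-1/2}+(s\ln p/n)^{4/5}\}$. Its Wald test is valid when $s\ln p=o(n^{3/8})$.

Third, the condition $s^2\ln p=o(\sqrt n)$ is sharp in order for the test of Li et al., with the Lasso or SCAD alike. Reaching $n^{3/8}$ therefore requires a change of method.

Several ingredients are borrowed. Moment-matching priors go back to Lepski et al. (1999) and Cai and Low (2011). That a sparse vector can hide a large sum of coordinates underlies Collier et al. (2017). The accumulation of small biases over many cells is the phenomenon of Neyman and Scott (1948). Our weights are in the spirit of Javanmard and Montanari (2014) and Athey et al. (2018). We also use the constrained $\ell_1$ program of Cai et al. (2011) and cross-fitting as in Chernozhukov et al. (2018).

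Section 2 states the problem, Section 3 describes the new procedure, and Section 4 gives the assumptions and results. Section 5 concludes. All proofs are in Appendix A.

**Notations.** For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. We write $\mathsf E_I$ for the average over the observations in $I$, and $\mathsf E_n$ for the full-sample average. When a data-dependent vector appears inside $\mathsf E$, the expectation is over a new observation. Constants $c,C>0$ depend only on $\tau$ and the constant $M$ of Assumption 1, and may change between lines. Throughout, $n$ is large and, for convenience, even.

## 2. High-dimensional expectile regression and the inference problem

Fix $\tau\in(0,1)$ and put
$$w(u)=|\tau-\mathbb I(u<0)|,\qquad \psi(u)=w(u)u,\qquad \rho_\tau(u)=w(u)u^2,\qquad \underline\tau=\min(\tau,1-\tau).$$
We observe $n$ independent copies of $(X,y)\in\mathbb R^p\times\mathbb R$, where
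$$y=X^\top\beta^*+\epsilon,\qquad \mathsf E[\psi(\epsilon)\mid X]=0.$$
Let $\Sigma=\mathsf E[XX^\top]$, let $H=\mathsf E[w(\epsilon)XX^\top]$ be the Hessian, and let $\Theta_1=H^{-1}e_1$. The target is $\beta_1^*$.

Li et al. (2024) begin with
$$\tilde\beta=\arg\min_{\|\beta\|_1\le R}\ \tfrac12\mathsf E_n\rho_\tau(y-X^\top\beta)+P_\lambda(\beta).$$
With $\tilde\epsilon=y-X^\top\tilde\beta$, they then solve the node-wise regression
$$\tilde\varphi=\arg\min_{\|\varphi\|_1\le R_1}\ \tfrac12\mathsf E_n[w(\tilde\epsilon)(x_1-X_{-1}^\top\varphi)^2]+Q_{\lambda_1}(\varphi).$$
They set $\tilde\Theta_1=(1,-\tilde\varphi^\top)^\top/\tilde\phi^2$, where $\tilde\phi^2$ is the weighted mean squared residual plus $\tilde\varphi^\top\nabla Q_{\lambda_1}(\tilde\varphi)$. Their Wald statistic for $\beta_1^*=0$ is
$$\tilde T=\frac{n\{\tilde\beta_1+\tilde\Theta_1^\top\mathsf E_n[X\psi(\tilde\epsilon)]\}^2}{\mathsf E_n[(\tilde\Theta_1^\top X)^2\psi(\tilde\epsilon)^2]}.$$
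The penalties are $\mu$-amenable, a class containing the Lasso, SCAD and MCP. We use only that such a penalty is nonnegative, vanishes at zero, and satisfies (Loh and Wainwright, 2015)
$$P_\lambda(v)\ge\lambda\|v\|_1-\tfrac\mu2\|v\|_2^2.\tag{1}$$

The difficulty comes from residuals that change sign. For a candidate $\beta$, write $Z=X^\top(\beta-\beta^*)$. Then
$$\psi(\epsilon-Z)=\psi(\epsilon)-w(\epsilon)Z+\varrho,\qquad |\varrho|\le|1-2\tau|\,|Z|\,\mathbb I(|\epsilon|\le|Z|).\tag{2}$$
Accordingly, we define
$$N(\beta)=\mathsf E\big[|Z|\,\mathbb I(|\epsilon|\le2|Z|)\big].$$
A marginal density bound allows small errors and large values of $Z$ to occur on the same rare event. Hence $N(\beta)$ can be much larger than $\mathsf EZ^2$.

## 3. The de-biased method with a reweighted initial estimator

### 3.1. The initial estimator

We seek an initial estimator that is especially accurate where residuals are small. Weighting an observation by its own residual would bias the score. We therefore compute a residual-weighted Gram matrix on one fold, and reproduce it on another fold with weights that do not use that fold's responses.

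Let $k_*=\lceil\log_2\log_2n\rceil$. For $k=0,\dots,k_*$, put
$$n_k=\lfloor2^{k-k_*}n/8\rfloor,\qquad h_k=\sqrt{s\ln p/n_k},\qquad \lambda_{(k)}=c_1\sqrt{\ln p/n_k},\qquad t_k=c_2h_k^{4/5}n^{2^{-k}}.$$
Take disjoint folds $I_k,I_k'$, each of size $n_k$, inside one half of the sample. Let $\phi_0=1$ and
$$\phi_k(X,y)=1+\frac{\sqrt{t_{k-1}}}{t_{k-1}+|y-X^\top\hat\beta^{(k-1)}|},\qquad k\ge1.$$
At stage $k$, choose weights $(a_i)_{i\in I_k}$ that minimize $\sum a_i^2$ subject to
$$a_i\ge1,\qquad \big\|\mathsf E_{I_k}[aXX^\top]-\mathsf E_{I_k'}[\phi_kXX^\top]\big\|_\infty\le\lambda_{(k)}.\tag{3}$$
If (3) is infeasible, take $a_i=1$. Then compute
$$\hat\beta^{(k)}\in\arg\min_\beta\ \tfrac12\mathsf E_{I_k}[a\,\rho_\tau(y-X^\top\beta)]+\lambda_{(k)}\|\beta\|_1.\tag{4}$$
Write $\hat\beta=\hat\beta^{(k_*)}$ and $t_*=t_{k_*}$. Note that $t_*\asymp(s\ln p/n)^{2/5}$.

### 3.2. The pseudo-inverse

Let $I$ be the other half of the sample. Put $\hat\epsilon=y-X^\top\hat\beta$ and $\hat H=\mathsf E_I[w(\hat\epsilon)XX^\top]$. Define
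$$\hat\Theta_1\in\arg\min\{\|v\|_1:\ \|\hat Hv-e_1\|_\infty\le c_3t_*\},\tag{5}$$
with $\hat\Theta_1=0$ if this set is empty.

### 3.3. Testing procedure

- **Step 1.** Compute $\hat\beta$ on one half by (3) and (4).
- **Step 2.** Compute $\hat\Theta_1$ on the other half $I$ by (5).
- **Step 3.** Form $\hat\beta_1+\hat\Theta_1^\top\mathsf E_I[X\psi(\hat\epsilon)]$ and $\mathsf E_I[(\hat\Theta_1^\top X)^2\psi(\hat\epsilon)^2]$. Exchange the halves and average, obtaining $\hat\beta_{de}$ and $\hat\Omega$, respectively.
- **Step 4.** Reject $\beta_1^*=\beta_0$ when $n(\hat\beta_{de}-\beta_0)^2/\hat\Omega$ exceeds the upper $\alpha$-quantile of $\chi^2(1)$.

The procedure solves $O(\ln\ln n)$ convex programs of polynomial size. The constants $c_1,c_2,c_3\ge1$ are chosen large, in that order, depending on $\tau$ and $M$. The input $s$ need only be an upper bound on the sparsity.

## 4. Assumptions and statistical results

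### 4.1. Assumptions

Fix $M\ge M_0(\tau)$, where $M_0(\tau)\ge1$ is large enough to accommodate the examples in the Appendix.

**Assumption 1.** The law of $(X,y)$ belongs to the class $\mathcal P(s)$ of models from Section 2 such that:

1. $\|X\|_\infty\le1$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$;
2. $\mathsf E[\exp(\epsilon^2/M^2)\mid X]\le2$, and the marginal density of $\epsilon$ is at most $M$;
3. $\|\beta^*\|_0\le s$, and each row of $H^{-1}$ has at most $M$ nonzero entries.

**Assumption 2.** $p\ge n$, $s\ge1$ and $s^2\ln p\,(\ln n)^3\le n$.

This is a special case of Assumption 1 of Li et al. (2024), with their envelope $K$ of order $\sqrt{\ln n}$ and their node-wise sparsity $s^{**}$ bounded. We follow the numbering of their arXiv version.

### 4.2. Preliminary theoretical results

**Proposition 1** (Bounds for the initial estimator). *Under Assumptions 1 and 2, with probability tending to one uniformly over $\mathcal P(s)$,*
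$$\mathsf E\{X^\top(\hat\beta-\beta^*)\}^2\le Cs\ln p/n,\qquad N(\hat\beta)\le t_*^2\le C(s\ln p/n)^{4/5}.$$

The second bound is the purpose of the reweighting. The first theorem below shows that its exponent is the right one for inference.

### 4.3. Main results

**Theorem 1** (Lower bound). *Let $\tau\ne1/2$ and let Assumption 2 hold. There are a constant $\bar w=\bar w(\tau)$ and a law for $X$ on $\{-1,1\}^p$, with $\Sigma=\mathbf I$, for which the following holds. Let $\mathcal P_0$ consist of the members of $\mathcal P(s)$ having this design, $H=\bar w\mathbf I$ and $\|\beta^*\|_1\le1$.*

*(i) Every estimator $\check\beta$ satisfies*
$$\sup_{\mathcal P_0}\Pr\left\{|\check\beta-\beta_1^*|\ge c\left(\frac1{\sqrt n}+\frac{(s/n)^{4/5}}{(\ln n)^2}\right)\right\}\ge\frac13.$$

*(ii) Suppose $s\ge n^{3/8}$. There is $d_n\ge c(s/n)^{4/5}/(\ln n)^2$ such that every test of $\beta_1^*=0$ with level $\alpha$ on $\mathcal P_0$ has power at most $\alpha+o(1)$ at some member of $\mathcal P_0$ with $\beta_1^*=d_n$.*

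**Theorem 2** (Upper bound and asymptotic normality). *Under Assumptions 1 and 2, uniformly over $\mathcal P(s)$,*
$$\hat\beta_{de}-\beta_1^*=\mathsf E_n[\Theta_1^\top X\psi(\epsilon)]+O_p\{(s\ln p/n)^{4/5}\}.$$
*If also $s\ln p=o(n^{3/8})$, then $\sqrt n(\hat\beta_{de}-\beta_1^*)/\hat\Omega^{1/2}\xrightarrow{d}\mathcal N(0,1)$ uniformly over $\mathcal P(s)$.*

Thus, when $p\ge n$ is polynomial in $n$ and $s\asymp n^\gamma$ with $0\le\gamma<1/2$, root-$n$ inference is possible for $\gamma<3/8$ and impossible for $\gamma>3/8$.

**Remark 1.** Informally, the exponent arises as follows. Group the covariates into blocks of $b$ columns that are orthogonal overall, but coincide on an event of probability $1/b$. About $\sqrt b$ coefficients of size $n^{-1/2}$ can hide in each block. With $s/\sqrt b$ blocks, the prediction uncertainty $t$ on the rare event satisfies $t^2\approx s\sqrt b/n$. The marginal density bound allows the errors on that event to concentrate at scale $t=1/b$. The resulting bias is $t/b=t^2\approx(s/n)^{4/5}$. The design also makes it impossible to learn $\beta_1^*$ by discarding the rare event.

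We now return to the statistic $\tilde T$. Suppose that $K$, $R$, the node-wise radii and $s^{**}$ are bounded. Li et al. then take $\lambda\asymp\sqrt{\ln p/n}$ and $\lambda_j\asymp s\lambda$. The proof of their Theorem 2 requires $s\lambda\max_j\lambda_j=o(n^{-1/2})$, which is $s^2\ln p=o(\sqrt n)$. Their statement prints $s^{**}$ in place of this factor $s$. The next result shows that the condition used in their proof is the necessary one.

**Theorem 3** (Failure of the unmodified test). *Let $\tau\ne1/2$ and $p\ge n$. Let both penalties be $\mu$-amenable with $\mu<4\underline\tau/3$. Take deterministic tuning parameters with*
$$R,R_1\ge1,\qquad CR\sqrt{\ln p/n}\le\lambda\le1,\qquad \lambda_1\ge CR_1\sqrt{\ln p/n},$$
*where $C$ is large. If $s^2\ln p/\sqrt n\to\infty$, there are laws in $\mathcal P(s)$ with bounded errors, $\Sigma=\mathbf I$, $H=\mathbf I/2$, $\|\beta^*\|_1\le1$ and $\beta_1^*=0$ under which $\tilde T\to\infty$ in probability.*

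## 5. Conclusion

In the class considered here, the sparsity exponent of Li et al. (2024) can be raised from $1/4$ to $3/8$, and no further. The improvement needs a different procedure. The limit persists when the design and the Hessian are known, and comes from the sign changes in (2), which have no effect at $\tau=1/2$.

The lower bound uses conditional error densities that are large on a rare event, and a design that is bounded entrywise but not uniformly sub-Gaussian in all directions. It makes no claim about classes that exclude either feature. The exact logarithmic factors, and the rate when the row sparsity of $H^{-1}$ grows, remain open. We have not studied finite-sample tuning.

## Appendix A: Proof of the main results

### A.1. Proof of Proposition 1

**Lemma A.1.** *Condition on the earlier stages. Suppose that $1\le\phi_k\le1+\sqrt{n_k/\ln p}$ and $\mathsf E\phi_k^2\le20M$. With probability at least $1-C/p$, the prediction error $Z_k=X^\top(\hat\beta^{(k)}-\beta^*)$ satisfies $\mathsf E[\phi_kZ_k^2]\le Ch_k^2$, where $C$ does not depend on $c_2$.*

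*Proof.* Write $\lambda=\lambda_{(k)}$, $\mathbf G=\mathsf E[\phi_kXX^\top]$ and $\bar\phi=\mathsf E[\phi_k\mid X]$. Assumption 2 and $n_0\ge cn/\ln n$ give $s\lambda\to0$.

By Bernstein's inequality and a union bound, with probability at least $1-C/p$,
$$\|\mathsf E_{I_k'}[\phi_kXX^\top]-\mathbf G\|_\infty\le\lambda/2,\qquad \|\mathsf E_{I_k}[\bar\phi XX^\top]-\mathbf G\|_\infty\le\lambda/2,\qquad \mathsf E_{I_k}\bar\phi^2\le C.$$
For the last bound we use $\bar\phi^2\le4n_k/\ln p$ and $\mathsf E\bar\phi^2\le20M$. Hence $a_i=\bar\phi(X_i)$ is feasible in (3), and the selected weights obey
$$\mathsf E_{I_k}a^2\le C,\qquad \|\mathsf E_{I_k}[aXX^\top]-\mathbf G\|_\infty\le2\lambda.$$

The weights do not depend on the responses in $I_k$. Given the covariates, the variables $\psi(\epsilon_i)$ are independent, centred and sub-Gaussian. For large $c_1$, we therefore have $\|\mathsf E_{I_k}[aX\psi(\epsilon)]\|_\infty\le\lambda/2$, except on a further event of probability $C/p$.

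Let $\delta=\hat\beta^{(k)}-\beta^*$ and $\mathcal A=\operatorname{supp}\beta^*$. Since $\rho_\tau/2$ is $\underline\tau$-strongly convex, (4) gives
$$\underline\tau\,\mathsf E_{I_k}[aZ_k^2]\le\lambda(3\|\delta_{\mathcal A}\|_1-\|\delta_{\mathcal A^c}\|_1).$$
As $\mathbf G\succeq\Sigma$, it follows that $\|\delta\|_1\le4\sqrt s\|\delta\|_2\le4\sqrt{Ms\,\delta^\top\mathbf G\delta}$. Consequently,
$$\mathsf E_{I_k}[aZ_k^2]\ge(1-32Ms\lambda)\,\delta^\top\mathbf G\delta\ge\tfrac12\delta^\top\mathbf G\delta.$$
Combining these bounds yields $\delta^\top\mathbf G\delta\le Cs\lambda^2$. ∎

*Proof of Proposition 1.* Let $\mathcal S_k=\{|\epsilon|\le2|Z_k|\}$ and $N_k=N(\hat\beta^{(k)})$. On $\mathcal S_k$, either $|\epsilon|\le2t$ or $|Z_k|>t$. So, for every $t>0$,
$$\Pr(\mathcal S_k)\le4Mt+N_k/t.\tag{A.1}$$

We prove $N_k\le t_k^2$ by induction. Lemma A.1 gives $N_0\le Ch_0\le t_0^2$.

Suppose that $N_{k-1}\le t^2$, where $t=t_{k-1}$, and put $d=t+|\epsilon-Z_{k-1}|$. Outside $\mathcal S_{k-1}$, we have $d\ge t+|\epsilon|/2$. Thus (A.1) and the density bound give
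$$t\,\mathsf Ed^{-2}\le\frac{\Pr(\mathcal S_{k-1})}t+2Mt\int_0^\infty(t+x/2)^{-2}\,dx\le9M.$$
Hence $\mathsf E\phi_k^2\le20M$. Also $t\ge h_k^{4/5}\ge\ln p/n_k$, so Lemma A.1 applies. It gives
$$B:=\mathsf E[Z_k^2/d]\le Ch_k^2/\sqrt t\le Ct^2.$$

Next, $d\le t+\frac32|\epsilon|+|Z_{k-1}|\,\mathbb I(\mathcal S_{k-1})$. Using (A.1) again,
$$\mathsf E[d\,\mathbb I(\mathcal S_k)]\le t\Pr(\mathcal S_k)+3N_k+t^2\le5Mt^2+4N_k.$$
The Cauchy–Schwarz inequality now gives $N_k^2\le B(5Mt^2+4N_k)$. Therefore
$$N_k\le4B+t\sqrt{5MB}\le Ch_kt^{3/4}\le Cc_2^{3/4}h_k^{8/5}n^{(3/2)2^{-k}},$$
where we used $h_{k-1}\le2h_k$. Since $C$ does not depend on $c_2$, the right side is at most $t_k^2$ for large $c_2$.

The total failure probability is at most $C(k_*+1)/p\to0$. The bound on $\mathsf EZ_{k_*}^2$ follows from Lemma A.1 and $\phi_{k_*}\ge1$. ∎

### A.2. Proof of Theorem 1

Let $e_\tau$ be the $\tau$-expectile of $\mathcal N(0,1)$. An error with law $\mathcal N(-e_\tau,1)$ has expectile zero. It is negative with probability $\pi_\tau=\Phi(e_\tau)$, and has mean weight $\bar w=\tau+(1-2\tau)\pi_\tau$. Put
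$$\kappa_0=\min(\pi_\tau,1-\pi_\tau)/8,\qquad \kappa=(1-2\tau)\kappa_0.$$

The first lemma gives a family of densities, polynomial in its parameter, whose expectile depends on the parity of a grid point.

**Lemma A.2.** *Let $t>0$ be sufficiently small, $L\ge2$, $\Delta=t/L$, and $g(u)=\bar wu+\kappa u^2/(2t)$. There is $c_0=c_0(\tau)>0$ such that the following holds with $\theta=c_0t/L^2$. For each $D\in\{-1,1\}$, there are a density $q_D$ and a function $\chi_D$, with $|\chi_D|\le C$ and $\int\chi_Dq_D=0$, for which*
$$q_{D,u}=q_D\{1+g(u)\chi_D\},\qquad |u|\le t/2,$$
*is a density supported in $[-C,C]$ and bounded by $C/t$. If $u=k\Delta$ with $k$ an integer, its expectile and mean weight are*
$$v=u+(-1)^kD\theta,\qquad \int w(y-v)\,q_{D,u}(y)\,dy=\bar w+\kappa u/t.$$
*The constants depend only on $\tau$.*

*Proof.* Put $S(u)=u+D\theta\cos(\pi u/\Delta)$. For small $c_0$, it has an inverse $T$ satisfying $|T'-1|\le Cc_0$ and $|T''|\le Cc_0/t$. On $[-t,t]$, define
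$$G=g\circ T,\qquad F=\frac{G'-\tau}{1-2\tau}.$$
There we have $|g'(T)|\le2$ and $G''=(\kappa/t)(T')^2+g'(T)T''$. For small $c_0$, this gives
$$\kappa_0/(2t)\le F'\le2\kappa_0/t.$$
Since $F(S(0))=\pi_\tau$, we obtain $F(-t)\ge\pi_\tau/2$ and $1-F(t)\ge(1-\pi_\tau)/2$.

For $x_\pm\ge1$, let $q_D$ equal $F'$ on $[-t,t]$, equal $F(-t)$ on $[-x_--1,-x_-]$, equal $1-F(t)$ on $[x_+,x_++1]$, and vanish elsewhere. Its distribution function on $[-t,t]$ is $F$. Hence $\Psi(v)=\int\psi(y-v)q_D(y)\,dy$ satisfies $\Psi'=-G'$ on that interval. Moreover,
$$\Psi(0)=\tau\{1-F(t)\}(x_++\tfrac12)-(1-\tau)F(-t)(x_-+\tfrac12)+O(t).$$
Both coefficients are bounded away from zero, and $G(0)=O(t)$. We can therefore choose $x_\pm\in[1,C]$ so that $\Psi(0)=-G(0)$. Then $\Psi=-G$ on $[-t,t]$.

Let $\chi_D$ equal $4/[\tau\{1-F(t)\}]$ on the right half of $[x_+,x_++1]$, the negative of this on the left half, and zero elsewhere. Then
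$$\int\chi_Dq_D=0,\qquad \int\psi(y-v)\chi_D(y)q_D(y)\,dy=1\quad(|v|\le t).$$
For small $t$, the function $q_{D,u}$ is thus a density with the stated bounds, and
$$\int\psi(y-v)q_{D,u}(y)\,dy=g(u)-G(v).$$
Its expectile is therefore $S(u)$. Its distribution function on $[-t,t]$ is still $F$, so the mean weight at the expectile is $G'(S(u))=g'(u)/S'(u)$. At $u=k\Delta$, we have $S(u)=u+(-1)^kD\theta$ and $S'(u)=1$. ∎

The second lemma quantifies the effect of hiding a signal at a random position.

**Lemma A.3.** *Let $Y_1,\dots,Y_d$ be independent $\mathcal N(0,1)$ variables, and let*
$$\Lambda_u=\frac1d\sum_{i=1}^d\exp(uY_i-u^2/2).$$
*For real $|u|\le1$ and complex $|z|\le1$, we have $\mathsf E|\Lambda_{u+z}|\le\exp(C|z|^2/d)$.*

*Proof.* The difference $V=\Lambda_{u+z}-\Lambda_u$ is an average of $d$ independent centred terms. The $i$th is at most $|z|(|Y_i|+2)e^{2|Y_i|+2}$ in modulus. Hence $\mathsf E|V|^4\le C|z|^4/d^2$. Jensen's inequality gives $\mathsf E\Lambda_u^{-2}\le e^3$. Using $\mathsf E\Lambda_u=1$, $\mathsf EV=0$ and the Cauchy–Schwarz inequality twice,
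$$(\mathsf E|\Lambda_{u+z}|)^2\le\mathsf E\frac{|\Lambda_u+V|^2}{\Lambda_u}=1+\mathsf E\frac{|V|^2}{\Lambda_u}\le1+\frac{C|z|^2}d.\qquad∎$$

*Proof of Theorem 1.* For any $\pm1$ design with $\Sigma=\mathbf I$, take independent $\mathcal N(-e_\tau,1)$ errors and compare $\beta^*=0$ with $\beta^*=e_1/(2\sqrt n)$. The Kullback–Leibler divergence is $1/8$, so the total variation distance is at most $1/4$. This gives the term $n^{-1/2}$ in (i), which dominates when $s<n^{3/8}$. From now on, assume $n^{3/8}\le s\le\sqrt n$.

**Step 1: the design.** Let $L=2\lceil2\log_2n\rceil$, and let $a_0\ge1$ be a large constant chosen in Step 4. Take $b,m,r$ to be the smallest powers of two such that
$$b\ge(8a_0n/s)^{2/5},\qquad m\ge\frac{a_0n}{Lb^3},\qquad r\ge L\sqrt b.$$
Put $t=1/b$, and take $\Delta,\theta$ from Lemma A.2. We have $n^{1/5}\le b\le Cn^{1/4}$, and each of $b,m,r$ is less than twice its lower bound. For large $n$, it follows that
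$$r\mid b,\qquad b+mr\le s,\qquad b+mb\le n\le p,\qquad mt^2\le1,$$
and
$$\frac{nt^2}{mb}\le\frac L{a_0},\qquad \frac{mr^2}{nt^2}\ge L,\qquad \frac n{mb}\ge cn^{2/5}.\tag{A.2}$$

Let $\mathbf A$ and $\mathbf B$ be Sylvester–Hadamard matrices of orders $b$ and $m$. Their first rows and columns consist of ones. Draw independent uniform variables
$$\xi\in\{1,\dots,b\},\qquad J\in\{1,\dots,m\},\qquad D,\sigma\in\{-1,1\}.$$
The vector $X$ consists of a first block $(DA_{\xi k})_{k\le b}$, a second block $(\sigma B_{Jl}A_{\xi k})_{l\le m,\,k\le b}$, and independent random signs in the remaining coordinates. Then $\Sigma=\mathbf I$ and $x_1=D$. The vector $X$ determines $(\xi,J,D,\sigma)$. We call $\{\xi=1\}$ the rare event. Orthogonality gives
$$\sum_kA_{\xi k}=b\,\mathbb I(\xi=1).\tag{A.3}$$

**Step 2: two priors.** For $\iota\in\{0,1\}$, let $\nu_\iota$ put mass $2^{1-L}\binom L{k+L/2}$ at $k\Delta$, for each integer $|k|\le L/2$ with $k\equiv\iota\pmod2$. Both laws are symmetric and supported in $[-t/2,t/2]$. Their difference is a multiple of an $L$th finite difference, so for smooth $f$,
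$$\left|\int f\,d(\nu_0-\nu_1)\right|\le2^{1-L}\Delta^L\sup_{|x|\le t/2}|f^{(L)}(x)|.\tag{A.4}$$

Under prior $\iota$, draw $\zeta_1,\dots,\zeta_m$ independently from $\nu_\iota$, and put $\Gamma=\mathbf B^\top\zeta/m$. For each $l$, divide the indices $k\le b$ into $r$ fixed groups of size $b/r$. Select one index uniformly from each group, independently. Set $\gamma_{lk}=\Gamma_l/r$ at the selected indices, and $\gamma_{lk}=0$ elsewhere.

Let $\beta^*$ equal $(-1)^\iota\theta/b$ throughout the first block, $\gamma$ on the second block, and zero elsewhere. It is $s$-sparse, and $\|\beta^*\|_1\le\theta+\sqrt m\,t/2\le3/4$.

By (A.3), the first block contributes nothing to $X^\top\beta^*$ outside the rare event. On the rare event, since $\mathbf B\Gamma=\zeta$,
$$X^\top\beta^*=\sigma\zeta_J+(-1)^\iota D\theta.$$
Outside the rare event, let $y=X^\top\beta^*+\epsilon$ with $\epsilon\sim\mathcal N(-e_\tau,1)$. On it, draw $y$ from $q_{D,\sigma\zeta_J}$.

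By Lemma A.2, the conditional expectile is $X^\top\beta^*$ everywhere. The errors are conditionally sub-Gaussian, and their marginal density is at most $1+C/(bt)=1+C$. Furthermore,
$$\mathsf E[w(\epsilon)\mid X]=\bar w+\kappa\sigma\zeta_J\,\mathbb I(\xi=1)/t.$$
The map $X\mapsto-X$ preserves the design law and $XX^\top$, and reverses the sign of the last term. Hence $H=\bar w\mathbf I$. Both priors are thus supported on $\mathcal P_0$.

**Step 3: a more informative experiment.** Condition on the covariates, whose law is common to both priors. By (A.2) and a Chernoff bound, with probability tending to one, each of the $mb$ cells $(\xi,J)$ contains at most $2n/(mb)$ observations. We work on this event.

Let $\mathbf W$ be the matrix of second-block covariates for the observations outside the rare event. The vectors belonging to distinct cells are orthogonal and have squared length $mb$. Therefore $\mathbf W^\top\mathbf W\preceq2n\mathbf I$. The corresponding responses can be generated from
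$$Y=\sqrt{2n}\,\gamma+\mathcal N(0,\mathbf I_{mb})$$
as
$$\mathbf WY/\sqrt{2n}-e_\tau\mathbf 1+\mathcal N\big(0,\ \mathbf I-\mathbf W\mathbf W^\top/(2n)\big).$$
It suffices to compare the two mixture laws of $Y$ and the rare responses.

Given $\zeta$, their joint density with respect to $\mathcal N(0,\mathbf I_{mb})\otimes\bigotimes_{i:\xi_i=1}q_{D_i}$ is
$$\mathcal L_\zeta=\prod_{l=1}^m\prod_{h=1}^r\Lambda_{u_l}(Y_{l,h})\prod_{i:\xi_i=1}\{1+g(\sigma_i\zeta_{J_i})\chi_{D_i}(y_i)\},\qquad u_l=\frac{\sqrt{2n}\,(\mathbf B^\top\zeta)_l}{mr}.$$
Here $Y_{l,h}$ is the part of $Y$ in group $h$ of block $l$, and $\Lambda$ is as in Lemma A.3 with $d=b/r$. This formula does not involve $\iota$. The two mixtures differ only through the law of $\zeta$.

**Step 4: changing one coordinate at a time.** Fix $j$, and let the coordinates of $\zeta_{-j}$ be independent, each with law $\nu_0$ or $\nu_1$. Let $u_l^0$ be the value of $u_l$ when $\zeta_j=0$. Hoeffding's inequality and (A.2) give
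$$\Pr\Big(\max_l|u_l^0|>1\Big)\le2m\exp\{-mr^2/(nt^2)\}\le2me^{-L}.$$

Fix $\zeta_{-j}$ with $\max_l|u_l^0|\le1$. For a test $\varphi$ with values in $[0,1]$, let $f(z)$ be the integral of $\varphi\mathcal L_\zeta$ at $\zeta_j=z$. By dominated convergence, $f$ is entire. We bound it for complex $|z|\le2t$, using the independence of the factors under the reference measure.

First, $|u_l-u_l^0|^2\le8nt^2/(mr)^2\le1$. By Lemma A.3, the product of the $mr$ factors $\Lambda$ has $L^1$ norm at most
$$\exp\left(C\,mr\cdot\frac{nt^2}{m^2r^2}\cdot\frac rb\right)=\exp\left(\frac{Cnt^2}{mb}\right).$$

Second, a rare factor with $J_i\ne j$ has $L^1$ norm one. A rare factor with $J_i=j$ has squared $L^2$ norm
$$1+|g(\sigma_iz)|^2\int\chi_{D_i}^2q_{D_i}\le1+Ct^2,$$
and there are at most $2n/(mb)$ such factors.

Together with (A.2), these bounds give $|f(z)|\le\exp(CL/a_0)$, where $C$ does not depend on $a_0$. Choose $a_0$ so that this is at most $2^{L/2}$. Cauchy's estimate on circles of radius $t$, followed by (A.4), yields
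$$\left|\int f\,d(\nu_0-\nu_1)\right|\le2^{1-L}(t/L)^L\,L!\,t^{-L}\,2^{L/2}\le2^{1-L/2}.$$

Now replace $\nu_0$ by $\nu_1$ successively in the $m$ coordinates. Since $m\le n$ and $L\ge4\log_2n$, the total variation distance between the two mixtures is at most
$$m\,(2^{1-L/2}+2me^{-L})+o(1)\longrightarrow0.$$

**Step 5: conclusion.** Add $x_1\theta/b$ to every response. This preserves the total variation distance, the errors, the sparsity bound and $\|\beta^*\|_1\le1$. The two values of $\beta_1^*$ become $0$ and
$$d_n=\frac{2\theta}b=\frac{2c_0}{L^2b^2}\ge\frac{c(s/n)^{4/5}}{(\ln n)^2}.$$
This proves (ii). An estimator with error below $d_n/2$ identifies the prior. Its probability of failing is therefore at least $1/2-o(1)$ under one of them. Together with the first paragraph of the proof, this gives (i). ∎

### A.3. Proof of Theorem 2

Consider one ordering of the halves, and condition on the event in Proposition 1. Put $\delta=\hat\beta-\beta^*$, $Z=X^\top\delta$ and $h=\sqrt{s\ln p/n}$. Then $\mathsf EZ^2\le Ch^2$ and $h\le Ct_*$.

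The eigenvalues of $H$ lie in $[\underline\tau/M,M]$, and $\Theta_1$ is $M$-sparse. Hence $\|\Theta_1\|_1\le C$. Hoeffding's inequality and (A.1) show that, with probability tending to one,
$$\|\hat H-H\|_\infty\le C\sqrt{\ln p/n}+\Pr(|\epsilon|\le2|Z|)\le Ct_*.$$
For large $c_3$, the vector $\Theta_1$ is therefore feasible in (5). So $\|\hat\Theta_1\|_1\le\|\Theta_1\|_1$, and $v=\hat\Theta_1-\Theta_1$ satisfies
$$\|Hv\|_\infty\le Ct_*,\qquad \|v\|_1\le2\sqrt M\|v\|_2.$$
It follows that $\|v\|_1^2\le Cv^\top Hv\le Ct_*\|v\|_1$, that is, $\|v\|_1\le Ct_*$.

By (2),
$$\begin{aligned}
&\hat\beta_1+\hat\Theta_1^\top\mathsf E_I[X\psi(\hat\epsilon)]-\beta_1^*-\mathsf E_I[\Theta_1^\top X\psi(\epsilon)]\\
&\qquad=v^\top\mathsf E_I[X\psi(\hat\epsilon)]+\big\{\delta_1-\mathsf E_I[\Theta_1^\top Xw(\epsilon)Z]\big\}+\mathsf E_I[\Theta_1^\top X\varrho].
\end{aligned}$$
Since $\psi$ is 1-Lipschitz, the first term is at most
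$$\|v\|_1\big(\|\mathsf E_I[X\psi(\epsilon)]\|_\infty+\mathsf E_I|Z|\big)=O_p(t_*h).$$
The second has conditional mean zero, because $H\Theta_1=e_1$, and conditional variance at most $Ch^2/n$. The third has conditional expected absolute value at most $CN(\hat\beta)\le Ct_*^2$. All three terms are $O_p(t_*^2)$. Averaging over the two orderings proves the expansion.

Let $\Omega=\mathsf E[(\Theta_1^\top X)^2\psi(\epsilon)^2]$. We have $\mathsf E(\Theta_1^\top X)^2\ge M^{-3}$ and $|\Theta_1^\top X|\le C$. For a small constant $x>0$, the density bound gives
$$\Omega\ge\underline\tau^2x^2(M^{-3}-Cx)\ge c.$$
The summands $\Theta_1^\top X\psi(\epsilon)$ have bounded fourth moments, so Lyapunov's central limit theorem applies uniformly.

Finally, the empirical $L^2$ distance on $I$ between $\hat\Theta_1^\top X\psi(\hat\epsilon)$ and $\Theta_1^\top X\psi(\epsilon)$ is at most
$$C(\mathsf E_IZ^2)^{1/2}+\|v\|_1(\mathsf E_I\epsilon^2)^{1/2}=o_p(1).$$
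Hence $\hat\Omega-\Omega=o_p(1)$. When $s\ln p=o(n^{3/8})$, we have $t_*^2=o(n^{-1/2})$, and Slutsky's lemma completes the proof. ∎

### A.4. Proof of Theorem 3

Let $b$ be the largest power of two not exceeding $\min(s,1/\lambda)$. Put $t=b\lambda/8$ and $\eta=\min(bt,1/4)$. With $D$, $\xi$ and $\mathbf A$ as before, let $X$ consist of $D$, the block $(A_{\xi k})_{k\le b}$, and independent random signs. Let $\beta^*$ equal $\lambda/8$ on that block and zero elsewhere. By (A.3),
$$X^\top\beta^*=t\,\mathbb I(\xi=1),\qquad \|\beta^*\|_1=t\le1/8.$$

Given $X$, let $\epsilon$ be a mixture of three uniform laws:

- mass $\eta\,\mathbb I(\xi=1)$ on the interval of length $t/2$ centred at $-t/2+Dt/4$;
- mass $1/2-\eta\,\mathbb I(\xi=1)$ on $[-2,-1]$;
- mass $1/2$ on $[0,a(X)]$, where $a(X)=4(1-\tau)\mathsf E[\max(-\epsilon,0)\mid X]/\tau$.

Then $a(X)\asymp1$, $\mathsf E[\psi(\epsilon)\mid X]=0$ and $\mathsf E[w(\epsilon)\mid X]=1/2$. The first component contributes at most $2\eta/(bt)\le2$ to the marginal density. The law therefore belongs to $\mathcal P(s)$, with $H=\mathbf I/2$.

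The signs of $y$ and $\epsilon$ differ exactly on the first component. Hence
$$\mathsf E[w(y)\mid X]=\tfrac12+(2\tau-1)\eta\,\mathbb I(\xi=1),$$
$$\mathsf E[\psi(y)\mid X]=\mathbb I(\xi=1)\{t/2+(2\tau-1)\eta t(2+D)/4\}.$$
It follows that $\|\mathsf E[X\psi(y)]\|_\infty\le\lambda/8$, that $\mathsf E[w(y)DX_{-1}]=0$, and that
$$|\mathsf E[D\psi(y)]|=|2\tau-1|\frac{\eta t}{4b}\ge c\min(s^2\lambda^2,\lambda).\tag{A.5}$$

Let $\hat\Sigma=\mathsf E_n[XX^\top]$. All variables are bounded, so Hoeffding's inequality gives, with probability tending to one,
$$\|\mathsf E_n[X\psi(y)]\|_\infty\le\frac\lambda4,\qquad \|\mathsf E_n[w(y)DX_{-1}]\|_\infty\le\frac{\lambda_1}4,\qquad \|\hat\Sigma-\mathbf I\|_\infty\le\min\Big(\frac\lambda{2R},\frac{\lambda_1}{2R_1}\Big).$$
Since the penalty is nonnegative, (1) also holds with its right side multiplied by $3/4$. For $0<\|v\|_1\le R$, the objective defining $\tilde\beta$ therefore exceeds its value at zero by at least
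$$-\frac\lambda4\|v\|_1+\frac{\underline\tau}2\Big(\|v\|_2^2-\frac\lambda2\|v\|_1\Big)+\frac{3\lambda}4\|v\|_1-\frac{3\mu}8\|v\|_2^2>0.$$
Thus $\tilde\beta=0$. The same calculation, with $\lambda_1$ and $R_1$, gives $\tilde\varphi=0$. Consequently $\tilde\Theta_1=e_1/\mathsf E_nw(y)$, and
$$\tilde T=\frac{n\{\mathsf E_n[D\psi(y)]\}^2}{\mathsf E_n\psi(y)^2}.$$
The denominator is bounded, and $\sqrt n\,\mathsf E_n[D\psi(y)]=\sqrt n\,\mathsf E[D\psi(y)]+O_p(1)$. By (A.5), the last expectation term diverges in absolute value, because $\sqrt n\,s^2\lambda^2\to\infty$ and $\sqrt n\,\lambda\to\infty$. ∎
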